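\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathbb{W}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{A M\"untz--Sz\'asz Threshold for Inferential Redundancy\\ and Path-Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider sequential inference about a changing binary outcome, by agents who see the same data but assume different switching rates $\kappa$. We ask when the present beliefs of a set $\Lambda$ of agents determine that of another. Let $\chi(\kappa)$ be the rate at which agent $\kappa$ forgets its prior. For any stationary ergodic data of finite information rate, if $\sum_{\kappa\in\Lambda}\chi(\kappa)/(1+\chi(\kappa)^2)$ converges, no belief outside $\Lambda$ is even a measurable function of those in $\Lambda$. If the sum diverges, the present beliefs determine the entire past of the data, provided $\chi$ is bounded away from zero on $\Lambda$ or the data are a telegraph signal in white noise. For telegraph data we also find the exact joint law of the outcome and any finite number of misspecified beliefs. It gives closed forms for inferential error, the Kullback--Leibler rate and the Fisher information, and turns the threshold into $\sum_{\kappa\in\Lambda}1/(\kappa+|\log\kappa|)=\infty$.
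\end{abstract}

\section{Introduction}

A belief is meant to stand in for the data that produced it. When the model behind it may be wrong, one wants to know whether the belief under another model, the true one in particular, can be recovered without going back to the data. \citet{Wren} called this \emph{inferential redundancy}. For two tests of a fixed binary outcome, that paper argues under continuity and richness conditions that a time-homogeneous link forces the tests to agree up to their priors. Systems driven by inference, such as markets, hold many beliefs at once, about outcomes that change. The question for modelling them is how many present beliefs make an adequate state.

We answer it for the standard model of a changing binary outcome, the filter of \citet{Wonham}, with an uncertain switching rate. There is a sharp threshold (Theorem~\ref{main}). Below it, a set of beliefs, even an infinite one, determines no other. Above it, the beliefs held at one instant encode the whole history of the data. The threshold has the form of the classical condition for completeness of exponentials \citep{Szasz}, with the decay rates replaced by the Lyapunov exponents of the filters. The first half holds for all stationary ergodic data of finite information rate, so every agent may be wrong. So does the second, unless the exponents approach zero. In that critical case we settle the model's own data, by solving the model exactly (Theorem~\ref{exact}).

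Earlier work on misspecified Wonham filters bounds their error \citep{CvH,CF}. A mistaken switching rate is a standard description of human decisions \citep{Glaze}, and its effect on beliefs and accuracy has been computed by simulation \citep{VKJ} and by solving the forward equations numerically \citep{BJK}. The Fisher information appears in \citet{Chig} and \citet{KK} as an expectation under an invariant law that is not given explicitly. Theorem~\ref{exact} yields the belief distribution, the accuracy and the Fisher information in Bessel functions.

The algebra we use is known. It is the Darboux transformation of a Krein string, which acts on beliefs as the Schur--Nevanlinna algorithm \citep{Garnett}. \citet{CT} used a version of it for diffusions in a Brownian environment. The closest work is \citet{CGS}. For data that are pure noise, our filter is their periodic polymer on two sites, and they show that a triangular change of variables makes the joint stationary law a product. Our Lemma~\ref{peel} is in essence that change of variables, and their two-site law is the limit of Theorem~\ref{exact} as the true rate tends to infinity. What is new here is the threshold for infinite sets of beliefs, the entropy argument that proves it for data with no solvable structure, and the exact law when a signal is present.

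\section{Setup}

\subsection{Common Data}

Let $\C$ be the space of continuous paths $w:\mathbb{R}\to\mathbb{R}$ with $w_0=0$, under locally uniform convergence. Write $w[s,t]$ for the increments of $w$ on $[s,t]$, and similarly for half-lines. `Stationary' and `ergodic' always refer to increments. Let $\W$ be the law of $\sqrt2\,W$, with $W$ a standard Wiener process.

For a random path $w$, let $H(w[s,t]\mid\G)$ be the expected relative entropy, with respect to $\W$, of the conditional law of $w[s,t]$ given a $\sigma$-field $\G$. We omit $\G$ when it is trivial. The \emph{information rate} of a stationary $w$ is
\[
h(w):=\sup_{T>0}\ H(w[0,T])/T .
\]

\begin{definition}
A data process $l\in\C$ is \emph{common} if it is stationary and ergodic with $h(l)<\infty$.
\end{definition}

Any signal of finite power in white noise qualifies. Indeed, if $dl_t=\beta_t\,dt+\sqrt2\,dW_t$, with $\beta$ non-anticipating and $(\beta,dW)$ stationary and ergodic, then $h(l)\le E\beta_0^2/4$. The \emph{telegraph model} $\PP_\lambda$, $\lambda>0$, is the case
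\[
dl_t=B_t\,dt+\sqrt2\,dW_t,
\]
where the outcome $B_t\in\{+1,-1\}$ is a stationary Markov chain, independent of $W$, that switches at rate $\lambda$. Here $l$ is the log-likelihood ratio for a fixed outcome. Any other signal-to-noise ratio reduces to this one by a change of time unit.

\subsection{Sequential Inference with a Switching Rate}

Agent $\kappa>0$ assumes $\PP_\kappa$, whatever the true law. Its belief in $\{B_t=+1\}$ is $\pi^\kappa_t=1/(1+e^{-x^\kappa_t})$, where the log-odds solve, with $w=l$,
\begin{equation}\label{filter}
dx_t=dw_t-2\kappa\sinh x_t\,dt
\end{equation}
\citep{Wonham}. For every $w\in\C$ this equation has exactly one solution $x^\kappa(w)$ on all of $\mathbb{R}$. It is continuous in $(\kappa,w)$, and $x^\kappa_t(w)$ depends only on $w(-\infty,t]$ (Appendix~\ref{A}). We write $x^\kappa$ for $x^\kappa(l)$.

Linearising \eqref{filter} shows that the agent forgets a perturbation at the mean rate
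\[
\chi_w(\kappa):=2\kappa\,E\cosh x_0^\kappa(w).
\]
This is the \emph{forgetting rate}, the modulus of the filter's Lyapunov exponent. We write $\chi$ for $\chi_l$.

\subsection{Inferential Redundancy and Total Recall}

For $\Lambda\subset(0,\infty)$ let $\G_\Lambda:=\sigma(\pi_0^\kappa:\kappa\in\Lambda)$. All $\sigma$-fields are completed under the true law.

\begin{definition}
Agent $\alpha$ is \emph{redundant} given $\Lambda$ if $\pi_0^\alpha$ is $\G_\Lambda$-measurable. The set $\Lambda$ has \emph{total recall} if $\G_\Lambda=\sigma(l(-\infty,0])$.
\end{definition}

\begin{remark}
By stationarity, a link that holds at time $0$ holds almost surely at each time, with the same function. So redundancy is the same here as path-independence of $\pi^\alpha$ with respect to the beliefs in $\Lambda$. Unlike \citet{Wren}, we do not ask the link to be continuous.
\end{remark}

\section{Main Results and Proof}

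The proofs remove beliefs from the data one at a time. Define \emph{removal} and \emph{time-reversal} by
\[
(\D_\kappa w)_t:=w_t-2\big(x_t^\kappa(w)-x_0^\kappa(w)\big),\qquad (\R w)_t:=-w_{-t}.
\]
For a positive vector $u=(u_+,u_-)^\top$ write $\langle u\rangle:=\log(u_+/u_-)$. Put $\one:=(1,1)^\top$ and
\[
G_\kappa^\alpha(x):=\begin{pmatrix}\kappa e^{x}&\alpha\\ \alpha&\kappa e^{-x}\end{pmatrix}.
\]

\begin{lemma}\label{peel}
Let $w\in\C$ and $\kappa,\alpha>0$. Put $\tilde w=\D_\kappa w$, $x=x^\kappa(w)$, $y=x^\alpha(w)$ and $z=x^\alpha(\tilde w)$.
\begin{enumerate}
\item $\D_\kappa$ is continuous and odd, and commutes with time shifts. Moreover $x^\kappa_t(\R\tilde w)=x_{-t}$ and $\D_\kappa\R\tilde w=\R w$.
\item At all times $y=\langle G_\kappa^\alpha(x)(e^z,1)^\top\rangle$. Equivalently,
\begin{equation}\label{schur}
\tanh\frac{y-x}{2}=\frac{\kappa-\alpha}{\kappa+\alpha}\,\tanh\frac{x+z}{2}.
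\end{equation}
\item $\D_\alpha\D_\kappa=\D_\kappa\D_\alpha$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{ent}
Let $w$ be stationary with $h(w)<\infty$. Put $\tilde w=\D_\kappa w$ and $x=x^\kappa(w)$.
\begin{enumerate}
\item $E(\kappa\cosh x_0-\frac12)^2\le\kappa^2+h(w)+\frac14$, and
\begin{equation}\label{chibound}
\max(2\kappa,|Ew_1|)\le\chi_w(\kappa)\le2\kappa+2+2\sqrt{h(w)}.
\end{equation}
\item $h(\tilde w)=h(w)$, and $\chi_{\tilde w}(\alpha)=\chi_w(\alpha)$ for all $\alpha>0$.
\item If $x_0$ is $\G$-measurable, then $H(\tilde w[0,T]\mid\G)=H(w[0,T]\mid\G)+\chi_w(\kappa)T$.
\end{enumerate}
\end{lemma}

The lemmas are proved in Appendices~\ref{A} and~\ref{B}. The second says that removal conserves information, while an observer who knows the removed belief sees an excess equal to its forgetting rate. The last fact is in the spirit of the relations between entropy and Lyapunov exponents in \citet{Led}.

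\begin{theorem}\label{main}
Let the data be common, let $\Lambda\subset(0,\infty)$, and put
\[
\Sigma(\Lambda):=\sum_{\kappa\in\Lambda}\frac{\chi(\kappa)}{1+\chi(\kappa)^2}.
\]
\begin{enumerate}
\item[(a)] If $\Sigma(\Lambda)<\infty$, no agent $\alpha\notin\Lambda$ is redundant given $\Lambda$.
\item[(b)] If $\Sigma(\Lambda)=\infty$, then $\Lambda$ has total recall, provided that (i) $\inf_\Lambda\chi>0$, or (ii) the data follow a telegraph model $\PP_\lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{Cc}. In (a), convergence of the sum lets us remove all the beliefs in $\Lambda$ with no loss of information. Removing a further, redundant, belief would then lower the information rate by at least $2\alpha$, contrary to conservation. In (b), the beliefs confine every other belief to intervals that shrink to a point, and Krein's uniqueness theorem recovers the data.

\begin{remark}\label{scope}
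By \eqref{chibound}, condition (i) is automatic if $\inf\Lambda>0$ or $El_1\ne0$. The proof also gives total recall, for every data path, whenever $\sum_\Lambda\kappa/(1+\kappa^2)=\infty$. What is left open concerns zero-mean data outside the telegraph family, with rates $\kappa_j\to0$ such that $\sum\kappa_j<\infty$, $\inf\chi(\kappa_j)=0$ and $\sum\chi(\kappa_j)=\infty$.
\end{remark}

Case (ii) rests on an exact law. Given rates $\kappa_1,\kappa_2,\dots$, put $l^{(0)}:=l$ and
\[
l^{(n)}:=\D_{\kappa_n}l^{(n-1)},\qquad \zeta_n:=x_0^{\kappa_n}(l^{(n-1)}),\qquad
\Pi_n^\alpha:=G^\alpha_{\kappa_1}(\zeta_1)\cdots G^\alpha_{\kappa_n}(\zeta_n).
\]
By Lemma~\ref{peel}(2),
\begin{equation}\label{unfold}
x_0^\alpha=\big\langle\Pi_n^\alpha\,(e^{z_n},1)^\top\big\rangle,\qquad z_n:=x_0^\alpha(l^{(n)}).
\end{equation}
Since $\det\Pi_n^\alpha=\prod_{j\le n}(\kappa_j^2-\alpha^2)$, this can be solved for $z_n$ when $\alpha\notin\{\kappa_1,\dots,\kappa_n\}$. For distinct rates, taking $\alpha=\kappa_{n+1}$ shows inductively that the $\zeta_j$ are explicit coordinates for the beliefs:
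\[
\G_n:=\sigma(\pi_0^{\kappa_1},\dots,\pi_0^{\kappa_n})=\sigma(\zeta_1,\dots,\zeta_n).
\]

\begin{theorem}\label{exact}
Let the data follow $\PP_\lambda$. Put $Z(\kappa):=2\lambda K_0(2\kappa)+2\kappa K_1(2\kappa)$, where $K_\nu$ is the modified Bessel function of the second kind. For any $\kappa_1,\dots,\kappa_n>0$, the vector $(B_0,\zeta_1,\dots,\zeta_n)$ has density, at $B_0=b$,
\begin{equation}\label{law}
\frac12\Big(G^\lambda_{\kappa_1}(\zeta_1)\cdots G^\lambda_{\kappa_n}(\zeta_n)\,\one\Big)_b\ \prod_{j=1}^n\frac{e^{-2\kappa_j\cosh\zeta_j}}{Z(\kappa_j)}.
\end{equation}
The variables $|\zeta_j|$ are independent, and $\zeta_j$ has density $(\lambda+\kappa_j\cosh x)e^{-2\kappa_j\cosh x}/Z(\kappa_j)$. Further,
\begin{equation}\label{chi}
\chi(\kappa)=\frac{2\kappa\big[(2\lambda+1)K_1(2\kappa)+2\kappa K_0(2\kappa)\big]}{Z(\kappa)},
\qquad
\chi(\kappa)\sim\frac{1+1/(2\lambda)}{\log(1/\kappa)}\quad\text{as }\kappa\to0 .
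\end{equation}
\end{theorem}

The proof, in Appendix~\ref{Dd}, does not use Theorem~\ref{main}. It shows that removing a belief from telegraph data leaves telegraph data of the same rate.

\section{Implications for Systems Driven by Many Beliefs}

Theorem~\ref{main}, with \eqref{chibound} and \eqref{chi}, gives criteria in terms of the rates alone.

\begin{corollary}\label{cor}
In each case below, $\Lambda$ has total recall if the stated sum diverges. If it converges, no agent outside $\Lambda$ is redundant.
\begin{enumerate}
\item For common data with $\inf\Lambda>0$ or $El_1\neq0$, the sum is $\sum_{\kappa\in\Lambda}1/(1+\kappa)$.
\item For telegraph data of any rate, the sum is $\sum_{\kappa\in\Lambda}1/(\kappa+|\log\kappa|)$.
\end{enumerate}
\end{corollary}

The first case includes an outcome that in truth never changes, observed at any non-zero signal strength. In the second, with $j=1,2,\dots$, the sets $\{j\}$ and $\{2^{-j}\}$ have total recall, while $\{j^2\}$ and $\{2^{-j^2}\}$ determine no further belief. The example $\{2^{-j}\}$ is a nonlinear effect. By the classical theorem, linear averages $\int_{-\infty}^0e^{2\kappa t}dW_t$ determine the past only when $\sum\kappa/(1+\kappa^2)=\infty$, which fails for these rates.

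\begin{remark}
Take a market with a hidden two-state regime, as in \citet{Ver}. Suppose the regime switches at rate $\lambda$ and the traders assume rates $\kappa\in\Lambda$, with $\lambda\notin\Lambda$. Let the objective expected payoff be a strictly monotone function of $\pi_t^\lambda$. Below the threshold, it is path-dependent with respect to the whole cross-section of beliefs, and so with respect to any prices formed from them. Above the threshold it is path-independent with respect to the cross-section, but the cross-section is then a complete record of history. No set of such beliefs both corrects the misspecification and discards any of the data.
\end{remark}

\begin{remark}
Approximate redundancy is much easier. For any data, $n$ beliefs locate $x_0^\alpha$ in an explicit interval $I_n$ whose length satisfies (Appendix~\ref{Cc})
\begin{equation}\label{approx}
\tanh\frac{|I_n|}{4}\le\prod_{j\le n}\frac{|\kappa_j-\alpha|}{\kappa_j+\alpha}.
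\end{equation}
Under $\PP_\lambda$, \eqref{law} shows that the objective log-odds of $B_0$ given these beliefs are $\langle\Pi_n^\lambda\one\rangle$.
\end{remark}

\section{Implications for Inferential Error}

Let the truth be $\PP_\lambda$ and let an agent assume $\kappa\ne\lambda$. At time $0$, put $x=x^\kappa_0$ and $\check\pi:=\PP_\lambda(B_0=+1\mid x)$. In the manner of \citet{Wren}, split the error as
\[
\pi_0^\lambda-\pi_0^\kappa=(\check\pi-\pi_0^\kappa)+(\pi_0^\lambda-\check\pi).
\]
Apply Theorem~\ref{exact} with $(\kappa_1,\kappa_2)=(\kappa,\lambda)$ and write $z=\zeta_2$. Then
\[
\frac{\check\pi}{1-\check\pi}=\frac{\lambda+\kappa e^{x}}{\lambda+\kappa e^{-x}},
\qquad
\frac{\pi_0^\lambda}{1-\pi_0^\lambda}=\frac{\lambda+\kappa e^{x+z}}{\lambda e^{z}+\kappa e^{-x}}.
\]
The first error component is path-independent and systematic. It is overconfidence when $\kappa<\lambda$ and underconfidence when $\kappa>\lambda$, and at a given belief it depends only on $\kappa/\lambda$. The second has conditional mean zero given $x$. All its path-dependence is carried by the one variable $z$, whose modulus is independent of $(B_0,x)$.

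The usual measures of error also become explicit. Let $\KL(\lambda,\kappa)$ be the long-run relative entropy per unit time of the data under $\PP_\lambda$ with respect to $\PP_\kappa$.

\begin{corollary}\label{closed}
Under $\PP_\lambda$, with $Z$ and $\chi$ as in Theorem~\ref{exact},
\[
\PP_\lambda(\operatorname{sign}x_0^\kappa\ne B_0)=\frac12-\frac{e^{-2\kappa}}{2Z(\kappa)},
\qquad
\KL(\lambda,\kappa)=\kappa-\lambda+\frac{\chi(\lambda)-\chi(\kappa)}{2}.
\]
The Fisher information per unit time about the switching rate is
\[
\partial_\kappa^2\,\KL(\lambda,\kappa)\Big|_{\kappa=\lambda}=\frac{(4\lambda+1)(r^2-1)-2r}{\lambda(1+r)^2},
\qquad r:=\frac{K_1(2\lambda)}{K_0(2\lambda)}.
\]
\end{corollary}

The computations are in Appendix~\ref{Dd}. As $\lambda\to0$ the Fisher information is asymptotic to $1/\lambda$, its value when the switches are seen directly. As $\lambda\to\infty$ it is asymptotic to $1/(32\lambda^3)$.

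\appendix

\section{Proof of Lemma \ref{peel}}\label{A}

\emph{The linear system.} Put
\[
J(a):=\begin{pmatrix}0&e^{-a}\\ e^{a}&0\end{pmatrix},\qquad \Delta(a):=\operatorname{diag}(e^{a/2},e^{-a/2}).
\]
For solutions of $\dot p=\alpha J(w)p$, set $u=\Delta(w)p$ and define $M^\alpha_{t,s}(w)$ by $u_t=M^\alpha_{t,s}(w)u_s$. For $t>s$ this matrix has positive entries and determinant $1$, and depends only on $w[s,t]$. If $u$ is positive, differentiation shows that $\langle u\rangle$ solves \eqref{filter} with rate $\alpha$, and that
\begin{equation}\label{growth}
\frac{d}{dt}\log(u_+u_-)=2\alpha\cosh\langle u\rangle .
\end{equation}
In particular \eqref{filter} can be solved forwards from any initial value.

\medskip\noindent\emph{The solution on $\mathbb{R}$.} Let $\xi>\xi'$ solve \eqref{filter} from time $s$, and put $\delta=\xi-\xi'$. Then $\frac{d}{dt}\log\tanh(\delta/4)=-2\kappa\cosh\frac{\xi+\xi'}{2}\le-2\kappa$. So for any initial values
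\begin{equation}\label{forget}
\tanh\big(|\xi_t-\xi_t'|/4\big)\le e^{-2\kappa(t-s)}.
\end{equation}
Thus there is at most one solution on $\mathbb{R}$, and solutions started at $s\to-\infty$ converge to one. The convergence is uniform in $w$ and locally uniform in $(t,\kappa)$. This gives the stated continuity and dependence on the past.

\medskip\noindent\emph{Part 1.} Oddness and commutation with shifts follow from uniqueness. Next,
\begin{equation}\label{back}
d\tilde w=-dx+2\kappa\sinh x\,dt .
\end{equation}
This says that $t\mapsto x_{-t}$ solves \eqref{filter} with input $\R\tilde w$, so it equals $x^\kappa(\R\tilde w)$. Hence $(\D_\kappa\R\tilde w)_t=-\tilde w_{-t}-2(x_{-t}-x_0)=-w_{-t}$.

\medskip\noindent\emph{Part 2.} Write $G=G_\kappa^\alpha$. We claim that every solution $\xi$ of \eqref{filter} on $[s,t]$ satisfies
\begin{equation}\label{gauge}
M^\alpha_{t,s}(w)\,G(\xi_s)=G(\xi_t)\,M^\alpha_{t,s}(w-2\xi).
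\end{equation}
Put $a=w-\xi$, so that $\dot a=2\kappa\sinh\xi$. Put also
\[
\Gamma:=\Delta(-a-\xi)\,G(\xi)\,\Delta(a-\xi)=\kappa\,\mathrm{Id}+\alpha J(a).
\]
We have $J(a+\xi)J(a)=J(a)J(a-\xi)$ and $J(a+\xi)-J(a-\xi)=2\sinh\xi\,J'(a)$. Therefore $\dot\Gamma=\alpha J(a+\xi)\Gamma-\alpha\Gamma J(a-\xi)$. So $\Gamma$ carries solutions $p$ for the input $w-2\xi$ to solutions for the input $w$, which is \eqref{gauge}.

Now take $\xi=x$. Let $\tilde u$ be a positive solution on $\mathbb{R}$ for the input $\tilde w$ with $\langle\tilde u\rangle=z$; it is constructed from $z$ by \eqref{growth}. Then $u=G(x)\tilde u$ is a positive solution on $\mathbb{R}$ for the input $w$. By uniqueness $\langle u\rangle=y$. Thus $e^{y-x}=(\kappa e^{x+z}+\alpha)/(\alpha e^{x+z}+\kappa)$, which is \eqref{schur}.

\medskip\noindent\emph{Part 3.} For $\alpha\ne\kappa$, the value of $x+z$ given by \eqref{schur} is unchanged when $(\kappa,x)$ and $(\alpha,y)$ are exchanged. The increments of $\D_\alpha\D_\kappa w$ are those of $w-2(x+z)$. \qed

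\section{Proof of Lemma \ref{ent}}\label{B}

We use standard properties of relative entropy \citep[see][]{DE}:
\begin{itemize}
\item it obeys the chain rule and does not increase under measurable maps;
\item $H(\cdot\mid\G)$ increases with $\G$ and is continuous along increasing sequences of $\sigma$-fields;
\item it is lower semicontinuous under convergence in law, jointly with the conditioning variables;
\item the laws of entropy at most a given constant form a tight set;
\item $EF\le H(w[s,t]\mid\G)$ if $F$ is a function of $w[s,t]$ and of $\G$-measurable variables, and $\int e^F d\W\le1$ for each value of the latter.
\end{itemize}
In particular $h$ is lower semicontinuous in law. Also $h(-w)=h(\R w)=h(w)$.

For stationary $w$ with $h(w)<\infty$, the chain rule gives
\[
H(w[0,kT])=\sum_{i=0}^{k-1}H\big(w[0,T]\bigm| w[-iT,0]\big).
\]
The terms increase to $H(w[0,T]\mid w(-\infty,0])$. Dividing by $k$, and then applying the result to $\R w$, we obtain
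\begin{equation}\label{oneside}
H\big(w[0,T]\bigm| w(-\infty,0]\big)\le h(w)T,\qquad H\big(w[-T,0]\bigm| w[0,\infty)\big)\le h(w)T .
\end{equation}

Put $\rho_\kappa(x):=e^{-2\kappa\cosh x}$. If $\xi$ solves \eqref{filter} on $[s,t]$, then
\begin{equation}\label{burke}
(\xi_s,\,w[s,t])\mapsto\big(\xi_t,\,(w-2\xi)[s,t]\big)\quad\text{preserves}\quad\rho_\kappa(x)\,dx\otimes\W .
\end{equation}
Indeed, under this measure (normalised) $\xi$ is a stationary reversible diffusion. By \eqref{back}, the reversal of $w-2\xi$ is the noise that drives the reversal of $\xi$. This is the argument for Burke's theorem used by \citet{OY}.

\medskip\noindent\emph{Part 1.} Let $g\in C_c^1(\mathbb{R})$ have primitive $f$. Under $\W$, with $x_0$ fixed, It\^o's formula gives
\[
F:=f(x_T)-f(x_0)+\int_0^T(2\kappa g\sinh-g'-g^2)(x_t)\,dt=\int_0^Tg(x_t)\,dw_t-\int_0^Tg(x_t)^2dt .
\]
So $\int e^Fd\W=1$. By \eqref{oneside} and stationarity, $E(2\kappa g\sinh-g'-g^2)(x_0)\le h(w)$.

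Take $g=\eta\kappa\sinh$, where $\eta$ is an even smooth cut-off with values in $[0,1]$, non-increasing in $|x|$. Then
\[
2\kappa g\sinh-g'-g^2\ \ge\ \eta\,(\kappa^2\sinh^2-\kappa\cosh)=\eta\,\big[(\kappa\cosh-\tfrac12)^2-\kappa^2-\tfrac14\big].
\]
Let $\eta\uparrow1$. Fatou's lemma gives the moment bound, and with it the upper bound in \eqref{chibound}. The lower bound follows from $\cosh\ge\max(1,|\sinh|)$ and $Ew_1=2\kappa E\sinh x_0$.

\medskip\noindent\emph{Part 2.} Draw $\xi_0$ independently of $w$, with density proportional to $\rho_\kappa$. Solve \eqref{filter} forwards from it and put $\hat w=w-2\xi$. The chain rule and \eqref{burke} give
\[
\sum_{i=0}^{k-1}H\big(\hat w[iT,(i+1)T]\big)\le H(\hat w[0,kT])\le H(w[0,kT])\le h(w)kT .
\]
By \eqref{forget}, the $i$th block, shifted to $[0,T]$, converges in law to $\tilde w[0,T]$. Hence $h(\tilde w)\le h(w)$. The opposite inequality follows from $\R w=\D_\kappa\R\tilde w$.

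Next apply \eqref{growth} to $\tilde u$ and $u=G(x)\tilde u$ of Appendix~\ref{A}. This gives
\[
\frac{2\alpha}{T}\int_0^T(\cosh y_t-\cosh z_t)\,dt=\frac1T\Big[\log\frac{u_+u_-}{\tilde u_+\tilde u_-}\Big]_0^T .
\]
The logarithm is a function of the stationary pair $(x_t,z_t)$, so the right side tends to $0$ in probability. The left side is a time average of an integrable stationary process, so it is uniformly integrable. Its mean, $\chi_w(\alpha)-\chi_{\tilde w}(\alpha)$, therefore vanishes.

\medskip\noindent\emph{Part 3.} Fix $c\in\mathbb{R}$. On continuous paths $\xi$ on $[0,T]$ with $\xi_0=c$, define the continuous injections
\[
\Phi_\pm(\xi)_t:=\pm(\xi_t-c)+2\kappa\int_0^t\sinh\xi_s\,ds .
\]
When $x_0=c$, we have $w[0,T]=\Phi_+(x)$ and $\tilde w[0,T]=\Phi_-(x)$.

The measure $\mu_\pm(A):=\W(\Phi_\pm A)$ is the law of the diffusion $d\xi=\sqrt2\,dW\mp2\kappa\sinh\xi\,dt$, restricted to non-explosion by time $T$. Apply Girsanov's theorem on $\{\sup|\xi|<N\}$ and let $N\to\infty$. The density of $\mu_\pm$ with respect to the law of $c+\sqrt2\,W$ is then $\exp(\mp\kappa\int\sinh\xi\,d\xi-\kappa^2\int\sinh^2\xi\,dt)$. So the two measures are equivalent, and by It\^o's formula
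\[
\log\frac{d\mu_+}{d\mu_-}=2\kappa\int_0^T\cosh\xi_t\,dt-2\kappa(\cosh\xi_T-\cosh\xi_0)=:\Psi(\xi).
\]
Write $D(\cdot\|\cdot)$ for relative entropy. For any law $\nu$ under which $\Psi$ is integrable,
\[
D(\Phi_-\nu\,\|\,\W)=D(\nu\,\|\,\mu_-)=D(\nu\,\|\,\mu_+)+\int\Psi\,d\nu=D(\Phi_+\nu\,\|\,\W)+\int\Psi\,d\nu .
\]
Take for $\nu$ the conditional law of $x$ given $\G$, with $c=x_0$, and average. By Part~1 and stationarity, $\Psi(x)$ is integrable with mean $\chi_w(\kappa)T$. \qed

\section{Proof of Theorem \ref{main}}\label{Cc}

\subsection{Convergent sum}

The set $\Lambda$ is countable. List it as $\kappa_1,\kappa_2,\dots$; if it is finite, the sequences below stop and their limits are their last terms. Write $h=h(l)$ and $\epsilon_j=\chi(\kappa_j)/(1+\chi(\kappa_j)^2)$. Put
\[
\T_j:=\D_{\kappa_j}\ \text{ if }\kappa_j>1,\qquad \T_j:=-\D_{\kappa_j}\ \text{ if }\kappa_j\le1 .
\]
By the lemmas, these maps are continuous, commute, and preserve stationarity, $h$ and $\chi$.

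\medskip\noindent\emph{Step 1: each removal is small.} Let $w$ be obtained from $l$ by finitely many of these maps. For $\phi\in C_c^\infty(\mathbb{R})$ write $\int\phi\,dw:=-\int\phi'w\,dt$. We claim that
\begin{equation}\label{small}
E\Big|\int\phi\,d(\T_jw-w)\Big|\le C\epsilon_j ,
\end{equation}
with $C$ depending only on $\phi$ and $h$. Put $\kappa=\kappa_j$, $x=x^\kappa(w)$ and $\tilde w=\D_\kappa w$. Then $d(w+\tilde w)=4\kappa\sinh x\,dt$.

If $\kappa\le1$, the left side of \eqref{small} is at most $2\chi(\kappa)\int|\phi|$. This suffices, since $\chi$ is bounded on $(0,1]$.

If $\kappa>1$, write
\[
\int\phi\,d(\tilde w-w)=2\int\phi'x\,dt=2\int\phi'\,(x-\sinh x)\,dt+\frac1{2\kappa}\int\phi'\,d(w+\tilde w).
\]
Here $|x-\sinh x|\le\cosh x-1$, whose mean is at most $(1+\sqrt h)/\kappa$ by \eqref{chibound}. The means of $|\int\phi'dw|$ and $|\int\phi'd\tilde w|$ are bounded in terms of $\phi$ and $h$, by the last property listed in Appendix~\ref{B}. So the left side of \eqref{small} is $O(1/\kappa)$, which is $O(\epsilon_j)$ by \eqref{chibound}.

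\medskip\noindent\emph{Step 2: removing all of $\Lambda$ loses no information.} The stationary laws of information rate at most $h$ form a tight set on $\C$. Countably many functionals $\int\phi\,dw$ separate the points of $\C$, and so they define the uniform structure of each compact subset. Since $\sum\epsilon_j<\infty$, \eqref{small} therefore shows that
\[
v^m:=\lim_{n\to\infty}\T_n\cdots\T_{m+1}l
\]
exists in probability in $\C$, for each $m\ge0$. It is stationary, and $h(v^m)\le h$ by semicontinuity. By Fatou's lemma, $E|\int\phi\,d(v^m-l)|\le C\sum_{j>m}\epsilon_j$. Using tightness again, $v^m\to l$ in probability.

Put $v:=v^0$. Commutativity and continuity give $v=\T_1\cdots\T_mv^m$, so $h(v)=h(v^m)$ for all $m$. Semicontinuity gives $h\le\liminf_m h(v^m)$. Hence
\begin{equation}\label{noloss}
h(v)=h .
\end{equation}

\noindent\emph{Step 3: conditioning on the beliefs.} By Lemma~\ref{peel}(1), $x_t^\kappa(w)$ is a function of $(\D_\kappa w)[t,\infty)$. So $(\D_\kappa w)[0,\infty)$ determines both $x_0^\kappa(w)$ and $w[0,\infty)$. By induction, $\G_n\subset\sigma(l^{(n)}[0,\infty))$. Thus \eqref{oneside} gives $H(l^{(n)}[-T,0]\mid\G_m)\le hT$ for $m\le n$. Now $\T_n\cdots\T_1l=\pm l^{(n)}$, with a deterministic sign. Letting $n\to\infty$ and then $m\to\infty$ yields
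\begin{equation}\label{cond}
H(v[-T,0]\mid\G_\Lambda)\le hT .
\end{equation}

\noindent\emph{Step 4: contradiction.} Suppose $\alpha\notin\Lambda$ is redundant. Solving \eqref{unfold} for $z_n$ shows that $x_0^\alpha(l^{(n)})$ is $\G_\Lambda$-measurable for each $n$. By oddness and continuity, so is $x_0^\alpha(v)$.

Put $w:=\R\D_\alpha v$. By Lemma~\ref{peel}(1), $x_0^\alpha(w)=x_0^\alpha(v)$ and $\D_\alpha w=\R v$. By Lemma~\ref{ent}(2) and \eqref{noloss}, $h(w)=h$. Then \eqref{cond} and Lemma~\ref{ent}(3) give, for all $T$,
\[
hT\ \ge\ H\big((\D_\alpha w)[0,T]\bigm|\G_\Lambda\big)=H(w[0,T]\mid\G_\Lambda)+\chi_w(\alpha)T\ \ge\ H(w[0,T])+2\alpha T .
\]
Divide by $T$ and take the supremum. This gives $h\ge h+2\alpha$, which is impossible. Part (a) follows.

\subsection{Divergent sum}

We first show that every $x_0^\alpha$ is $\G_\Lambda$-measurable. Fix $\alpha>0$ and a sequence of distinct $\kappa_j\in\Lambda$, to be chosen. Let
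\[
I_n:=\{\langle\Pi_n^\alpha u\rangle:\ u\ge0,\ u\ne0\}.
\]
These closed intervals are nested and $\G_n$-measurable, and they contain $x_0^\alpha$ by \eqref{unfold}. It suffices to show that $|I_n|\to0$ almost surely.

For a positive matrix with rows $(a,b)$ and $(c,d)$, the range of the map $z\mapsto\log\frac{ae^z+b}{ce^z+d}$ has length $|\log\frac{ad}{bc}|$. Maximising the derivative shows that its Lipschitz constant is $\tanh(\frac14|\log\frac{ad}{bc}|)$. For $G_\kappa^\alpha$ this constant is $|\kappa-\alpha|/(\kappa+\alpha)$. Lipschitz constants are submultiplicative, so \eqref{approx} holds.

\medskip\noindent\emph{Step 1: the case $\sum_\Lambda\kappa/(1+\kappa^2)=\infty$.} Choose the sequence so that this sum diverges along it. The product in \eqref{approx} then tends to $0$, whatever the data path.

\medskip\noindent\emph{Step 2: the remaining case.} Now \eqref{chibound} shows that the rates above $1$ contribute a finite amount to $\Sigma(\Lambda)$. So $\Lambda\cap(0,1]$ is a sequence $(\kappa_j)$ with $\sum\kappa_j<\infty$ and $\sum\chi(\kappa_j)=\infty$. Use this sequence, and put $\gamma_j:=\kappa_j\cosh\zeta_j$. We claim that $|I_n|\to0$ on the event $\{\sum\gamma_j=\infty\}$.

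The matrix $J(0)$ exchanges coordinates, so $\alpha^{-n}\Pi_n^\alpha J(0)^n$ defines the same interval as $\Pi^\alpha_n$. We have
\[
\alpha^{-n}\Pi_n^\alpha J(0)^n=\prod_{j\le n}\alpha^{-1}J(0)^{j-1}G^\alpha_{\kappa_j}(\zeta_j)J(0)^{j}=\prod_{j\le n}(\mathrm{Id}+N_j).
\]
Here $N_j$ has zero diagonal, and its other entries are $\kappa_je^{\pm\zeta_j}/\alpha$ in some order. The off-diagonal entries $b,c$ of the product are positive and non-decreasing in $n$, with $b+c\ge\frac2\alpha\sum_{j\le n}\gamma_j$. So $bc\to\infty$ on the event. The determinant $ad-bc=\prod_{j\le n}(1-\kappa_j^2/\alpha^2)$ stays bounded. Hence $ad/bc\to1$, which proves the claim.

\emph{Under (i).} By Lemma~\ref{ent}, $E\gamma_j=\chi(\kappa_j)/2$ is bounded away from zero and $E\gamma_j^2$ is bounded. The Paley--Zygmund inequality gives $\delta>0$ with $P(\gamma_j\ge\delta)\ge\delta$ for all $j$. So $\gamma_j\ge\delta$ infinitely often with probability at least $\delta$, and $|I_n|\to0$ with positive probability.

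Let $\Pi_n^\alpha(t)$ and $I_n(t)$ be the same objects built at time $t$, and let $A_t$ be the event that $\bigcap_nI_n(t)$ is a point. Iterating \eqref{gauge} gives, for $s<t$,
\[
M^\alpha_{t,s}(l)\,\Pi^\alpha_n(s)=\Pi^\alpha_n(t)\,M^\alpha_{t,s}(l^{(n)}).
\]
So the injective map of log-odds induced by $M^\alpha_{t,s}(l)$ carries $\bigcap_nI_n(s)$ into $\bigcap_nI_n(t)$. Hence $A_t\subset A_s$. These events have equal probability, so $A_0$ is shift-invariant up to null sets. By ergodicity it has probability $1$.

\emph{Under (ii).} By Theorem~\ref{exact} the $\gamma_j$ are independent. Substitute $u=\kappa_j\cosh x$, for which $dx\ge du/u$ on $x>0$. This gives
\[
\PP_\lambda(\gamma_j\ge1)\ \ge\ \frac{2\lambda}{Z(\kappa_j)}\int_1^\infty e^{-2u}\,\frac{du}{u}\ \ge\ c_\lambda\,\chi(\kappa_j)
\]
for some $c_\lambda>0$, because $\chi Z$ is bounded on $(0,1]$ by \eqref{chi}. The second Borel--Cantelli lemma gives $\sum\gamma_j=\infty$ almost surely.

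The deterministic parts of Steps 1 and 2 are instances of the classical Nevanlinna--Denjoy test for uniqueness in interpolation.

\medskip\noindent\emph{Step 3: recovering the data.} We use Krein's uniqueness theorem \citep{KW} in the following form. Let $\mathfrak m$ be continuous and increasing on $[0,L)$, with $L\le\infty$ and $\mathfrak m(0)=0$. For $\omega>0$, let $\varphi$ and $\psi$ solve $df'=\omega f\,d\mathfrak m$, with $(f,f')(0)$ equal to $(1,0)$ and $(0,1)$ respectively. Then the function $S(\omega):=\lim_{\tau\uparrow L}\psi(\tau)/\varphi(\tau)$ determines $L$ and $\mathfrak m$.

Given $w\in\C$, define for $t\le0$
\[
\tau(t):=\int_t^0e^{-w_s}ds,\qquad \mathfrak m(\tau(t)):=\int_t^0e^{w_s}ds,\qquad L:=\tau(-\infty).
\]
If $\dot p=\alpha J(w)p$, then $f(\tau(t)):=p_+(t)$ satisfies $f'=-\alpha p_-$ and $df'=\alpha^2f\,d\mathfrak m$. Start from $p(s)=(0,1)^\top$, with $s<0$. Then $f(\tau(s))=0$, so with $\omega=\alpha^2$,
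\[
\frac{\psi(\tau(s))}{\varphi(\tau(s))}=-\frac{f(0)}{f'(0)}=\frac{p_+(0)}{\alpha\,p_-(0)} .
\]
Let $s\to-\infty$. By \eqref{forget}, $S(\alpha^2)=e^{x_0^\alpha(w)}/\alpha$.

By continuity in $\alpha$, the values $x_0^\alpha(w)$ at rational $\alpha$ therefore determine $\mathfrak m$. In turn $\mathfrak m$ determines $w(-\infty,0]$, since $|t|=\int_0^{\tau(t)}\sqrt{\mathfrak m'}$ and $e^{2w_t}=\mathfrak m'(\tau(t))$. So $w(-\infty,0]\mapsto(x_0^\alpha(w))_{\alpha\in\mathbb{Q}_{>0}}$ is a continuous injection between Polish spaces. By the Lusin--Souslin theorem it has a Borel inverse on its range. Part (b) follows. \qed

\section{Exact Inference in the Telegraph Model}\label{Dd}

\begin{proof}[Proof of Theorem \ref{exact}]
Given the path of $B$, the density of $l[s,t]$ with respect to $\W$ is $\exp(\frac12\int_s^tB\,dw-\frac{t-s}{4})$. Summing over the switching times produces the Picard series of $M^\lambda_{t,s}$. Thus
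\begin{equation}\label{FK}
\PP_\lambda(B_t=b,\ l[s,t]\in dw\mid B_s=b')=e^{-(\lambda+\frac14)(t-s)}M^\lambda_{t,s}(w)_{bb'}\,\W(dw).
\end{equation}

Fix $\kappa$, and write $G=G_\kappa^\lambda$ and $g=\rho_\kappa/Z(\kappa)$. Since $\int e^{\nu x}\rho_\kappa(x)\,dx=2K_\nu(2\kappa)$, each component of $G(x)\one\,g(x)$ is a probability density. Given $B_{-T}=b'$, draw $\xi_{-T}$ from component $b'$, independently of everything else. Solve \eqref{filter} forwards from it, with input $l$.

Consider the law of $(B_0,\xi_{-T},l[-T,0])$ as a vector indexed by $B_0$. By \eqref{FK} and \eqref{gauge}, its density with respect to $g(x)dx\otimes\W$ is
\[
\tfrac12e^{-(\lambda+\frac14)T}M^\lambda_{0,-T}(l)\,G(\xi_{-T})\one
=G(\xi_0)\Big[\tfrac12e^{-(\lambda+\frac14)T}M^\lambda_{0,-T}(l-2\xi)\one\Big].
\]
By \eqref{burke}, the right side is also the density of $(B_0,\xi_0,(l-2\xi)[-T,0])$ with respect to $g(x)dx\otimes\W$. By \eqref{FK}, the bracket is the density of $(B_0,l[-T,0])$ under $\PP_\lambda$, evaluated at the path $l-2\xi$.

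Restrict the path to a fixed window and let $T\to\infty$. By \eqref{forget}, $\xi\to x^\kappa$ uniformly on the window. Since the window is arbitrary,
\begin{multline*}
\PP_\lambda\big(B_0=b,\ x_0^\kappa\in dx,\ (\D_\kappa l)(-\infty,0]\in dw\big)\\
=\sum_{b'}G(x)_{bb'}\,g(x)\,dx\ \PP_\lambda\big(B_0=b',\ l(-\infty,0]\in dw\big).
\end{multline*}
The variables $\zeta_2,\dots,\zeta_n$ are built from the past of $\D_{\kappa_1}l$ by the same rule, with rates $\kappa_2,\dots,\kappa_n$. Induction on $n$ gives \eqref{law}.

Next, $(G(x)+G(-x))\one=2(\lambda+\kappa\cosh x)\one$. Summing \eqref{law} over the signs of $\zeta_n,\dots,\zeta_1$ in turn therefore gives a product, and the $|\zeta_j|$ are independent. Each $\zeta_j$ is symmetric, being an odd function of $l$, so its density is as stated. Finally, integrate $2\kappa\cosh x$ against the density of $\zeta_1$ and use $K_2(2\kappa)=K_0(2\kappa)+K_1(2\kappa)/\kappa$. This gives the formula in \eqref{chi}. The asymptotic form follows from $K_0(2\kappa)\sim\log(1/\kappa)$ and $\kappa K_1(2\kappa)\to\frac12$.
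\end{proof}

\begin{proof}[Proof of Corollary \ref{closed}]
By \eqref{law} with $n=1$, the probability of a correct sign exceeds that of a wrong one by
\[
\frac1{Z(\kappa)}\int_0^\infty2\kappa\sinh x\,\rho_\kappa(x)\,dx=\frac{e^{-2\kappa}}{Z(\kappa)} .
\]

By \eqref{FK}, the likelihood of $l[0,T]$ under $\PP_\kappa$ is $\frac12e^{-(\kappa+\frac14)T}\one^\top M^\kappa_{T,0}(l)\one$. Replacing the right-hand $\one$ by $\Delta(x_0^\kappa)\one$ changes its logarithm by at most $|x_0^\kappa|/2$. By \eqref{growth} and the identity $u_++u_-=2\sqrt{u_+u_-}\cosh(\langle u\rangle/2)$, the log-likelihood is therefore
\[
\int_0^T\kappa\cosh x_t^\kappa\,dt-\big(\kappa+\tfrac14\big)T+O\big(|x_0^\kappa|+|x_T^\kappa|\big).
\]
Its mean per unit time tends to $\frac12\chi(\kappa)-\kappa-\frac14$. Subtracting this from its value at $\kappa=\lambda$ gives $\KL(\lambda,\kappa)$.

Put $q(\kappa):=\kappa K_1(2\kappa)/K_0(2\kappa)$. The Bessel recurrences give $q'=2(q^2-\kappa^2)/\kappa$, and \eqref{chi} reads $\frac12\chi=\big((\lambda+\frac12)q+\kappa^2\big)/(\lambda+q)$. Differentiating,
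\[
\partial_\kappa\KL(\lambda,\kappa)=(\kappa-\lambda)\,\frac{(\lambda+\kappa+\frac12)q'+\kappa-\lambda-2q}{(\lambda+q)^2}.
\]
The second derivative at $\kappa=\lambda$ is the value of the fraction there. Substituting $q=\lambda r$ and $q'=2\lambda(r^2-1)$ gives the stated formula.
\end{proof}

\end{document}
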